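# How Much Cauchy Noise Survives Nonconvex Total Variation Restoration?

Claude

*Autonomous unpublished manuscript*

**Abstract** Total variation (TV) combined with the Cauchy log-likelihood is a standard nonconvex model for restoring images with blur and Cauchy noise. We ask whether its output is still heavy-tailed. Consider isotropic TV on a periodic $n\times n$ grid, a fixed averaging blur of finite support, a clean image with bounded differences between neighbouring pixels, and any fixed regularization parameter $\lambda$. We prove that the error of a global minimizer at a given pixel exceeds $h$ with probability $\exp\big(-(2\pi+o(1))h^2/(\lambda^2\log h)\big)$ as $h\to\infty$ with $h\le n$. The largest error is asymptotic in probability to $\lambda\sqrt{\log n\log\log n/(2\pi)}$. These constants do not depend on the blur, the image or the noise scale. In contrast, every fixed convex and coercive pixelwise data term leaves a largest error that grows at least as a power of $n$. The results extend to anisotropic TV and to other power-law noise, but they can fail for local minimizers.

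## 1 Introduction

Cauchy noise is difficult to remove because of its tail: among $n^2$ samples, the largest has order $n^2$. A restoration method may thus perform well on average and still leave a few very large impulses. In this paper, we determine how large the remaining impulses are for the nonconvex TV model.

Let $u^\dagger$ be a clean image on the periodic grid $\Omega=(\mathbb Z/n\mathbb Z)^2$. We observe
$$f=Ku^\dagger+\eta, \tag{1}$$
where $K$ is a blurring operator and $\eta$ is Cauchy noise. The maximum a posteriori estimator with a TV prior minimizes
$$E(u)=\mathrm{TV}(u)+\frac\lambda2\sum_{x\in\Omega}\log\big(\gamma^2+(Ku-f)(x)^2\big). \tag{2}$$

In [10], Sciacchitano, Dong and Zeng made this model convex by adding a quadratic term that pulls the solution towards the median filter result. In [8], Mei, Dong, Huang and Yin returned to (2) and studied the convergence of the alternating direction method of multipliers (ADMM) to a stationary point. They observed that the convex model leaves noise that (2) removes. They also observed that a poor initialization leaves impulses in the result. These observations suggest our question: does the nonconvex model remove the heavy tail itself?

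The closest error estimates that we know concern convex models. In [6], Madrid Padilla and Chatterjee bounded the averaged risk of quantile TV estimators without moment assumptions. In [2], Ghoshal and Chatterjee obtained pointwise bounds for one-dimensional quantile TV denoising that allow Cauchy noise. In [13], Zhang proved pixelwise bounds, sharp up to logarithms, for two-dimensional TV denoising of piecewise constant images under Gaussian noise. Judging an estimator by the tail of its error is an older idea in robust statistics; see Jurečková [4].

We fix $\lambda$, $\gamma$ and a finitely supported averaging blur, and assume that $\nabla u^\dagger$ is bounded. For isotropic TV, we prove that a global minimizer $\hat u$ of (2) satisfies
$$\mathbb P\big(|\hat u(x)-u^\dagger(x)|>h\big)=\exp\Big(-\frac{2\pi+o(1)}{\lambda^2}\,\frac{h^2}{\log h}\Big),\qquad h\to\infty,\quad h\le n .$$
In this range, the model turns a Cauchy tail into an almost Gaussian one, however weak the regularization is.

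The constant has a geometric explanation. Ignoring an outlier of size $h$ costs about $\lambda\log h$, so the model keeps a cone of outliers whose slope is below $\lambda\log h$. Such a cone of height $h$ covers about $\pi h^2/(\lambda\log h)^2$ pixels, and each has the required value with probability about $h^{-2}$. The main work is to show that no other mechanism is more likely. Lubetzky, Martinelli and Sly [5] found a tail of the same form for the discrete Gaussian interface. There it comes from a harmonic profile and the planar Green function.

The rest of the paper is organized as follows. Section 2 gives the assumptions and two estimates for the noise. In Sect. 3, we show that the restoration error has no thin peaks. In Sect. 4, we prove the tail law and find the largest error. In Sect. 5, we compare with convex models, local minimizers and arbitrary estimators. Section 6 concludes the paper.

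## 2 Statistical Properties of the Noise

Let $\nabla_iu(x)=u(x+e_i)-u(x)$ and $\mathrm{TV}(u)=\sum_x|\nabla u(x)|$. The norm $|\cdot|$ on $\mathbb R^2$ is either the Euclidean norm (isotropic TV, as in [8]) or the $\ell^1$ norm (anisotropic TV). Let $|\cdot|_*$ be the dual norm and $\omega$ the area of its unit ball. Thus $\omega=\pi$ or $\omega=4$, respectively. We assume the following throughout.

* **(A1)** $K$ is convolution with a fixed, finitely supported, nonnegative kernel of sum one. It need not be invertible.
* **(A2)** The variables $\eta(x)$ are independent with a fixed density $p$. For some $\alpha>0$, the function $p(t)(1+|t|)^{1+\alpha}$ lies between two positive constants.
* **(A3)** $|\nabla u^\dagger(x)|\le L$ for all $x$, with $L$ fixed. The range of $u^\dagger$ may grow with $n$.

Cauchy noise of any scale, equal to $\gamma$ or not, satisfies (A2) with $\alpha=1$. The letters $c,C$ denote positive constants that depend only on the kernel, $p$, $L$, $\lambda$, $\gamma$ and the constant $B$ of Sect. 3.1.

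We write $\|g\|_0$ for the number of nonzero entries of $g$, and set
$$\ell(t)=\log(1+|t|),\qquad \Lambda(g)=\sum_x\ell(g(x)),\qquad X(z)=\Lambda(\eta)-\Lambda(Kz-\eta).$$
We will often use the elementary bounds
$$\ell(s+t)\le\ell(s)+\ell(t),\quad \|Kg\|_\infty\le\|g\|_\infty,\quad \|Kg\|_0\le C\|g\|_0,\quad \|Kg-g\|_1\le C\,\mathrm{TV}(g).$$

**Proposition 2.1** *For every $y\in\mathbb R$, the following hold.*

1. *If $D\subset\Omega$, then $\mathbb P\big(\sum_D\ell(\eta)>y\big)\le\exp(C\,\#D-\alpha y/2)$.*
2. *Let $Q\ne\Omega$ be a square of $N$ pixels, and let $T\ge N$. The probability that $X(z)\ge y$ for some $z$ supported in $Q$ with $\mathrm{TV}(z)\le T$ is at most*
$$\exp\big(CN\log(2T/N)-(1+\alpha)y\big).$$

*Proof* The first claim follows from $\mathbb E\,e^{\alpha\ell(\eta(x))/2}\le C$ and Markov's inequality.

For the second, (A2) gives
$$\int p(t)\Big(\frac{1+|t|}{1+|t-s|}\Big)^{1+\alpha}dt\le C$$
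uniformly in $s$. Hence $\mathbb E\,e^{(1+\alpha)X(z)}\le e^{CN}$ for each fixed $z$ supported in $Q$.

Rounding $z$ to the nearest integers changes $X(z)$ by at most $CN$ and leaves $\mathrm{TV}(z)\le3T$. An integer image supported in $Q$ is determined by the $N$ differences $\nabla_1z(x)$, $x\in Q$. The number of rounded images is therefore at most $2^N\binom{\lceil3T\rceil+N}{N}\le(CT/N)^N$. Markov's inequality and a union bound complete the proof. $\square$

## 3 Minimizers of the Nonconvex Model

### 3.1 Quasi-Minimizers and Their Error

Since $K\mathbf 1=\mathbf 1$, the continuous function $E$ is coercive and has a global minimizer. Our results hold for a larger class. Fix $B\ge0$, and call $\hat u$ a *quasi-minimizer* if
$$E(\hat u)\le E(u)+B\|u-\hat u\|_0\quad\text{for all }u .$$
Global minimizers correspond to $B=0$. In Sects. 3 and 4, $\hat u$ is any measurable choice of a quasi-minimizer, and $w=\hat u-u^\dagger$ is its error.

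Put $J(v)=\mathrm{TV}(v)+\lambda\Lambda(Kv-\eta)$. The function $\frac12\log(\gamma^2+t^2)-\ell(t)$ is bounded. With (A3), this shows that $E(u^\dagger+v)-J(v)$ is a sum of uniformly bounded terms, and each pixel enters boundedly many of them. Consequently,
$$J(w)\le J(v)+C\|v-w\|_0\quad\text{for all }v. \tag{3}$$
By subadditivity of $\ell$,
$$\mathrm{TV}(w)\le\mathrm{TV}(w+g)+\lambda\Lambda(Kg)+C\|g\|_0\quad\text{for all }g. \tag{4}$$
Inequality (4) does not involve the noise, and it also holds for $-w$.

We call $\{x,x+e_1,x+e_2\}$ the *stencil* at $x$. For integers $1\le\rho<n/2-1$, let
$$Q_\rho=\{x:|x|_\infty\le\rho\},\quad \Gamma_\rho=Q_\rho\setminus Q_{\rho-1},\quad w_\rho=w\mathbf 1_{Q_\rho},\quad b_\rho=\sum_{\Gamma_\rho}|w| .$$
If a stencil meets both $Q_\rho$ and its complement, then its pixels in $Q_\rho$ lie on the ring $\Gamma_\rho$. Hence
$$\mathrm{TV}(w_\rho)+\mathrm{TV}(w-w_\rho)\le\mathrm{TV}(w)+Cb_\rho. \tag{5}$$

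### 3.2 Absence of Thin Peaks

The next lemma adapts the classical proof of density estimates for perimeter minimizers; see [7].

**Lemma 3.1** *Suppose that either $D=Q_\rho$ and $w\le t$ on $\Gamma_\rho$, or $D=\Omega$ and $\#\{w>t\}\le n^2/2$. If $d=\max_Dw-t\ge1$, then*
$$\#\{x\in D:w(x)>t\}\ge\frac{c\,d^2}{\ell(d)^2},\qquad \mathrm{TV}(w)\ge\frac{c\,d^2}{\ell(d)} .$$
*The same statement holds for $-w$.*

*Proof* For $t\le s\le t+d$, let $A_s=\{x\in D:w(x)>s\}$. Let $v_s$ equal $s$ on $A_s$ and $w$ elsewhere. Every stencil that meets $A_t$ lies in $D$, so each $|\nabla v_s(x)|$ is Lipschitz and nondecreasing in $s$. For $x\in A_s$,
$$|\nabla v_s(x)|=\big|\big((s-w(x+e_1))_+,\,(s-w(x+e_2))_+\big)\big| .$$
If some $x+e_i$ lies outside $A_s$, the derivative of this expression is at least one, for almost every $s$.

Each row or column that meets both $A_s$ and its complement contains such a pixel $x$. If $A_s$ contains no full row or column, this gives at least $\sqrt{\#A_s}$ pixels. Otherwise $D=\Omega$, and it gives at least $n/2$ pixels because $\#A_s\le n^2/2$. In both cases the number is at least $\frac12\sqrt{\#A_s}$. By (4),
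$$Y(s):=\int_s^{t+d}\sqrt{\#A_{s'}}\,ds'\le2\big(\mathrm{TV}(w)-\mathrm{TV}(v_s)\big)\le C\ell(d)\,\#A_s. \tag{6}$$
Since $\#A_s=Y'(s)^2$ almost everywhere, we get $-(\sqrt Y)'\ge c/\sqrt{\ell(d)}$ on $(t,t+d)$. Thus $Y(t)\ge cd^2/\ell(d)$, and (6) at $s=t$ gives both claims. $\square$

**Lemma 3.2** *For large $n$, we have $\|w\|_\infty\le Cn\sqrt{\log n}$ with probability at least $1-e^{-n^2}$.*

*Proof* With this probability, $\Lambda(\eta)\le Cn^2$ by Proposition 2.1. Taking $v=0$ in (3) and using subadditivity gives $\mathrm{TV}(w)+\Lambda(Kw)\le Cn^2$. Hence
$$\Lambda(w)\le\Lambda(Kw)+\|w-Kw\|_1\le Cn^2.$$
So $\#\{|w|>t\}\le n^2/2$ for a constant $t$. Now apply the second bound of Lemma 3.1 to $\pm w$. $\square$

## 4 The Tail of the Restoration Error

### 4.1 The Main Result

**Theorem 4.1** *Assume (A1)–(A3), and fix $\lambda,\gamma>0$ and $B\ge0$. Let $\hat u$ be a quasi-minimizer of (2) on the periodic grid, and put*
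$$\kappa=\frac{(1+\alpha)\,\omega}{\lambda^2}.$$
*Then the following hold, uniformly in $u^\dagger$ and in the choice of $\hat u$.*

1. *As $h\to\infty$, uniformly in $n\ge h$ and $x\in\Omega$,*
$$\mathbb P\big(|\hat u(x)-u^\dagger(x)|>h\big)=\exp\Big(-(\kappa+o(1))\frac{h^2}{\log h}\Big).$$
2. *As $n\to\infty$,*
$$\frac{\|\hat u-u^\dagger\|_\infty}{\sqrt{\log n\,\log\log n}}\longrightarrow\kappa^{-1/2}\quad\text{in probability}.$$

*For Cauchy noise and isotropic TV, $\kappa=2\pi/\lambda^2$.*

For the proof, we attach the following scales to a large height $H$:
$$R=\frac H{\log H},\qquad S=S(H)=HR,\qquad \varepsilon=(\log H)^{-1/4},\qquad r=r(H)=\lceil R/\varepsilon\rceil .$$
We will find that a peak of height $H$ has radius of order $R$ and total variation of order $S$. Since $r^2\sim\varepsilon^2S$, a bounded error per pixel of $Q_{5r}$ is negligible.

In the three lemmas below, $H$ is large and $12r\le n$. We assume
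$$\max_{Q_{4r}}|w|\le2H,\qquad \sum_{Q_{5r}}\ell(\eta)\le\frac{2\kappa}{\alpha}S. \tag{7}$$
The lemmas are deterministic, and their $o(1)$ terms tend to zero uniformly as $H\to\infty$.

### 4.2 The Cost of a Peak

We first separate the peak from the rest of the image, using Widman's hole-filling technique [12].

**Lemma 4.1** *Under (7), there is an integer $\rho\in(r,2r]$ such that $z=w_\rho$ satisfies*
$$\mathrm{TV}(z)\le CS,\qquad b_\rho\le C\varepsilon S,\qquad \max_{\Gamma_\rho}|w|\le C\varepsilon H. \tag{8}$$
*Moreover, for every $v$ supported in $Q_\rho$ with $\|v\|_\infty\le2H$,*
$$J(z)\le J(v)+C\varepsilon S. \tag{9}$$

*Proof* Let $\rho\le4r$ be arbitrary, and let $v$ be as in the statement. Apply (3) with the competitor $v+w-w_\rho$, and use (5) for the TV terms. For the data terms, note that
$$\ell(Kw-\eta)-\ell\big(K(v+w-w_\rho)-\eta\big)=\ell(Kw_\rho-\eta)-\ell(Kv-\eta),$$
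except at the $O(r)$ pixels whose blur window meets both $Q_\rho$ and its complement. At those pixels, both sides are at most $\ell(4H)$ in absolute value. Therefore
$$J(w_\rho)\le J(v)+C(b_\rho+r^2). \tag{10}$$
Take $v=0$. The data terms outside $Q_{5r}$ cancel, so (7) and subadditivity give
$$\mathrm{TV}(w_\rho)+\Lambda(Kw_\rho)\le C(S+b_\rho). \tag{11}$$

Put $m_\rho=\|w_\rho\|_1$. Concavity gives $|t|\le2R\,\ell(t)$ for $|t|\le2H$. Hence
$$m_\rho\le\|Kw_\rho\|_1+C\,\mathrm{TV}(w_\rho)\le C_1R\,(S+m_\rho-m_{\rho-1}).$$
Equivalently,
$$m_{\rho-1}-C_1RS\le\Big(1-\frac1{C_1R}\Big)(m_\rho-C_1RS).$$
Since $m_{4r}\le Cr^2H\le C\varepsilon^{-2}RS$, iterating $r$ times gives
$$m_{3r}\le C_1RS+Ce^{-c/\varepsilon}\varepsilon^{-2}RS\le CRS .$$

Some $\rho'\in(2r,3r]$ thus has $b_{\rho'}\le CS$, and then $\mathrm{TV}(w_{\rho'})\le CS$ by (11). Now consider the $r$ rings with $r<\rho\le2r$. The numbers $b_\rho$ sum to at most $CRS$, and the variations of $w$ along these closed lattice paths sum to at most $CS$. So one ring has both $b_\rho\le C\varepsilon S$ and variation at most $C\varepsilon H$. On this ring, $\min|w|\le b_\rho/r\le C\varepsilon H$, which gives the last bound in (8). The first bound in (8) follows from (11), and (9) follows from (10). $\square$

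The next lemma gives the sharp constant. Discrete isotropic TV has no exact coarea formula, so we smooth the image near a level set before truncating it.

**Lemma 4.2** *Assume (7) and $|w(0)|\ge H$. Then the image $z$ of Lemma 4.1 satisfies*
$$\mathrm{TV}(z)\ge\Big(\frac\omega\lambda-o(1)\Big)S .$$

*Proof* We use only (4), (5), (8) and $\|z\|_\infty\le2H$, so we may assume $z(0)\ge H$. We regard $z$ as a finitely supported function on $\mathbb Z^2$. By (4) and (5), there is $\sigma=\lambda\log H+O(1)$ such that
$$\mathrm{TV}(z)\le\mathrm{TV}(z+g)+\sigma\,\#U+C\varepsilon S \tag{12}$$
whenever $\|g\|_\infty\le4H$ and $U\subset Q_{3r}$ contains the supports of $g$ and $Kg$.

*Step 1: smoothing and truncation.* Let $q=\lceil\log H\rceil$, and let a bar denote the average over $x+Q_q$. Then
$$|\nabla\bar z|\le\overline{|\nabla z|},\qquad |\nabla\bar z|\le\frac{CH}q,\qquad \|\bar z-z\|_1\le CqS,\qquad \|\nabla_1\nabla_2\bar z\|_1\le\frac{CS}q. \tag{13}$$
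The second and fourth bounds hold because a first difference of the averaging kernel has $\ell^1$ norm at most $1/q$.

Fix $0<t<H$ and let $A_t=\{\bar z>t\}$. Define
$$\chi(x)=\min\big\{1,\ (2-q^{-2}\operatorname{dist}_\infty(x,A_t))_+\big\},\qquad z'=(1-\chi)z+\chi\bar z,$$
with $\chi=0$ if $A_t$ is empty. The discrete product rule, (13) and $|\bar\chi-\chi|\le1/q$ give
$$\mathrm{TV}(z')\le\sum_x(1-\chi+\bar\chi)|\nabla z|+Cq^{-2}\|\bar z-z\|_1\le\mathrm{TV}(z)+CS/q .$$

Let $v=z'-(\bar z-t)_+$. On each stencil that meets $A_t$, we have $z'=\bar z$ and $v=\min(\bar z,t)$. On all other stencils, $v=z'$. Hence $\mathrm{TV}(v)\le\mathrm{TV}(z')-G(t)$, where $G(t)$ is the sum of $|\nabla\bar z(x)|$ over the stencils contained in $A_t$.

Put $z^*(x)=\max_{x+Q_{3q^2}}\bar z$ and $U_t=\{z^*>t\}$. This set contains the supports of $v-z$ and $K(v-z)$, and $\|v-z\|_\infty\le4H$. Thus (12) yields
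$$G(t)\le\sigma\,\#U_t+C\varepsilon S. \tag{14}$$

*Step 2: interpolation.* Cut each square $\square_x=x+[0,1]^2$ along the diagonal from $x+e_1$ to $x+e_2$. Let $W$ be the piecewise affine interpolant of $\bar z$. Its gradients on the two triangles are $\nabla\bar z(x)$ and $\nabla\bar z(x)+\nabla_1\nabla_2\bar z(x)\,(1,1)$. Its oscillation on each square is at most $\tau=CH/q$. For $t\ge0$, set
$$V(t)=\int_{\{W>t\}}|\nabla W|,\qquad \mu(t)=\operatorname{area}\{W>t\}.$$
By (13),
$$V(0)\le\mathrm{TV}(z)+CS/q,\qquad V(t)\le G(t-\tau)+CS/q\quad(\tau<t<H). \tag{15}$$

Since $W\le z^*(x)$ on $\square_x$, we have $\#U_t\ge\mu(t)$. Moreover,
$$\int_0^\infty(\#U_t-\mu(t))\,dt\le\sum_x\operatorname*{osc}_{x+Q_{3q^2}}\bar z\le Cq^4S .$$
It follows that
$$\int_\tau^\infty(\#U_{t-\tau}-\mu(t))\,dt\le Cq^4S+\int_0^\tau\mu(t)\,dt\le C(q^4S+\tau r^2).$$
The last expression, multiplied by $\sigma$, is at most $C\varepsilon^2HS$. Combining this with (14) and (15), we obtain a function $e\ge0$ such that
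$$V(t)\le\sigma\mu(t)+e(t)\quad(\tau<t<H),\qquad \int_\tau^He(t)\,dt\le C\varepsilon HS. \tag{16}$$

*Step 3: integration.* The isoperimetric inequality for the norm $|\cdot|$ states that a planar set of finite area $m$ has $|\cdot|$-perimeter at least $2\sqrt{\omega m}$ [7, Chap. 20]. By the coarea formula, $V$ is absolutely continuous and
$$-V'(t)\ge2\sqrt{\omega\mu(t)}\quad\text{for almost every }t>0. \tag{17}$$

Fix $0<\delta<1/4$. Lemma 3.1 and (8) show that $z>(1-\delta)H$ at no fewer than $c\delta^2R^2$ pixels. By (13),
$$\sum_x\sup_{\square_x}|W-z(x)|\le CqS.$$
So, with at most $CqS/(\delta H)=o(R^2)$ exceptions, these pixels have $W>(1-2\delta)H$ on $\square_x$. Thus $\mu((1-2\delta)H)\ge c\delta^2R^2$ for large $H$, and (17) gives $V\ge c\delta^2S$ on $[0,(1-3\delta)H]$.

For almost every $t\in(\tau,(1-3\delta)H)$, (16) and (17) now imply
$$-(\sqrt V)'\ge\sqrt{\frac{\omega\mu}V}\ge\sqrt{\frac\omega\sigma}\,\sqrt{\Big(1-\frac eV\Big)_+}\ge\sqrt{\frac\omega\sigma}\Big(1-\frac{Ce}{\delta^2S}\Big).$$
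Integration gives $\sqrt{V(0)}\ge\sqrt{\omega/\sigma}\,(1-3\delta-o(1))H$. Since $\delta$ is arbitrary and $H^2/\sigma\sim S/\lambda$, the claim follows from (15). $\square$

### 4.3 A Cone of Outliers Survives

Fix $3/4<\theta<1$, and define
$$a=\frac R{\theta\lambda},\qquad \Phi(y)=(1-|y|_*)_+,\qquad F(x)=H\Phi(x/a).$$
Let $\mathcal C_H$ be the event that $|\eta-F|\le1$ on $Q_{5r}$. The support of $F$ has $(\omega+o(1))a^2$ pixels. Hence (A2) gives
$$\mathbb P(\mathcal C_H)\ge\exp\big(-(\kappa\theta^{-2}+o(1))S\big). \tag{18}$$
On this event, $\sum_{Q_{5r}}\ell(\eta)\le2\omega S/\lambda^2$ for large $H$, so the second condition in (7) holds.

**Lemma 4.3** *If $\mathcal C_H$ occurs and $\max_{Q_{4r}}|w|\le2H$, then $w(0)\ge(1-o(1))H$.*

*Proof* Consider any sequence of such configurations with $H\to\infty$. It suffices to prove the claim along a subsequence.

Since $|KF-F|\le C\log H$, we have $\sum_{Q_{5r}}\ell(KF-\eta)\le Cr^2\log\log H=o(S)$. Taking $v=F$ in (9) therefore gives
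$$\mathrm{TV}(z)+\lambda\Lambda(Kz-F)\le\mathrm{TV}(F)+o(S)=(\omega+o(1))Ha. \tag{19}$$
Here we used that $|\nabla\Phi|=1$ almost everywhere on the support of $\Phi$.

The functions $Z_H(y)=z(\lfloor ay\rfloor)/H$ are uniformly bounded and have uniformly bounded total variation. Along a subsequence, they converge in $L^1_{\rm loc}(\mathbb R^2)$ to a function $Z$. Summation by parts shows that the measures
$$\nu_H=(Ha)^{-1}\sum_x\nabla z(x)\,\delta_{x/a}$$
converge weakly-$*$ to $DZ$. We measure their mass with the norm $|\cdot|$. This mass is lower semicontinuous on open sets.

Since $\|Kz-z\|_1\le CS=o(Ha^2)$, we may also assume that
$$Y_H(y):=(Kz-F)(\lfloor ay\rfloor)/H\longrightarrow Z(y)-\Phi(y)$$
almost everywhere. Now
$$\frac{\lambda\Lambda(Kz-F)}{Ha}=\frac1\theta\int_{\mathbb R^2}\frac{\ell(HY_H)}{\log H},$$
and the integrand tends to one almost everywhere on $\{Z\ne\Phi\}$. Let $m$ be the area of this set. Fatou's lemma and (19) give
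$$|DZ|(\mathbb R^2)+m/\theta\le\omega .$$
The approximate gradients of two BV functions agree almost everywhere on the set where the functions agree [1, Proposition 3.73 and Theorem 3.83]. Hence $|DZ|(\mathbb R^2)\ge\omega-m$. Since $\theta<1$, we conclude that $Z=\Phi$ almost everywhere.

It remains to exclude a thin downward peak at the origin. Fix a small $\delta>0$. By (19) and lower semicontinuity outside $[-3\delta,3\delta]^2$, the mass of $\nu_H$ in this square is at most $C\delta^2$ for large $H$. So the variation of $w$ along $\Gamma_j$ is at most $C\delta H$ for at least half of the integers $j\in(\delta a,2\delta a]$.

These rings contain at least $c\delta^2a^2$ pixels, and $F\ge(1-3\delta)H$ on them. Since $Z_H\to\Phi$ in $L^1_{\rm loc}$, one of these pixels has $w\ge(1-4\delta)H$. Hence $w\ge(1-C\delta)H$ on its whole ring $\Gamma_j$.

Apply Lemma 3.1 to $-w$ on $Q_j$. If $w$ falls below this level by $d\ge1$, then $d\le3H$ and
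$$cd^2/\ell(3H)^2\le\#Q_j\le C\delta^2a^2.$$
Thus $d\le C\delta H$, and so $w(0)\ge(1-C\delta)H$. Since $\delta$ is arbitrary, the lemma follows. $\square$

We can now prove the main theorem.

*Proof of Theorem 4.1* We begin with the upper bounds. Suppose that (7) holds and $|w(0)|\ge H$. Inequality (9) with $v=0$ and Lemma 4.2 give
$$X(z)\ge\lambda^{-1}\mathrm{TV}(z)-o(S)\ge(\omega/\lambda^2-o(1))S .$$
Apply the second part of Proposition 2.1 with $Q=Q_{2r}$ and $T=CS$, noting that $N\log(2T/N)=o(S)$. Use the first part to bound the probability that the second condition in (7) fails. Since the origin was arbitrary, we obtain, for every pixel $y$ and $12r\le n$,
$$\mathbb P\Big(|w(y)|\ge H,\ \max_{y+Q_{4r}}|w|\le2H\Big)\le e^{-(\kappa-o(1))S(H)}. \tag{20}$$

We remove the bound on the maximum by a doubling argument, as in [9]. Suppose that $|w(x)|\ge h$, and put $x_0=x$ and $H_j=2^jh$. As long as possible, choose $x_{j+1}\in x_j+Q_{4r(H_j)}$ with $|w(x_{j+1})|>2H_j$. The procedure stops at some $j$. Then $|x_j-x|_\infty\le4H_j$, and the event in (20) occurs with $y=x_j$ and $H=H_j$.

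On the event of Lemma 3.2, all heights used are at most $Cn\sqrt{\log n}$, so they satisfy $12r\le n$ for large $n$. Hence, as $\min(h,n)\to\infty$,
$$\mathbb P(|w(x)|\ge h)\le e^{-n^2}+\sum_{j\ge0}CH_j^2e^{-(\kappa-o(1))S(H_j)}\le e^{-n^2}+e^{-(\kappa-o(1))S(h)}. \tag{21}$$
This is the upper bound in part 1. Let $h_n=\sqrt{\log n\log\log n/\kappa}$, so that $\kappa S(h_n)\sim2\log n$. A union bound over the $n^2$ pixels at the level $h_n/\theta$, followed by $\theta\uparrow1$, gives the upper bound in part 2.

For the lower bound in part 1, take $x=0$ and $H=h/\theta$. The condition $n\ge h$ implies $12r\le n$ for large $h$. By Lemma 4.3,
$$\mathbb P(w(0)>h)\ge\mathbb P(\mathcal C_H)-\mathbb P\big(\max_{Q_{4r}}|w|>2H\big).$$
By (21), the last probability is at most $e^{-(4\kappa-o(1))S(H)}$. This is negligible compared with (18). Hence $\mathbb P(w(0)>h)\ge e^{-(\kappa\theta^{-4}+o(1))S(h)}$, and we let $\theta\uparrow1$.

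Finally, take $H=\theta^2h_n$. Then (18) gives $\mathbb P(\mathcal C_H)\ge n^{-2\theta^2-o(1)}$. The grid contains $n^{2-o(1)}$ disjoint translates of $Q_{5r}$. By independence, a translate of $\mathcal C_H$ occurs with probability tending to one. In that case, either $\|w\|_\infty>2H$ or Lemma 4.3 gives $\|w\|_\infty\ge(1-o(1))H$. Letting $\theta\uparrow1$ completes the proof. $\square$

**Remark 1** Some restriction on $h$ in terms of $n$ is necessary. Adding a constant to $f$ adds the same constant to the minimizers. For fixed $n$, all noise values lie within one of $2h$ with probability of order $h^{-(1+\alpha)n^2}$. For large $h$, the error then exceeds $h$.

**Remark 2** For anisotropic denoising ($K=I$), the theorem covers a computable estimator. The function $E$ is Lipschitz in each pixel with constant $4+\lambda/(2\gamma)$. By rounding competitors, a minimizer over integer-valued images is therefore a quasi-minimizer with $B=2+\lambda/(4\gamma)$. Its values lie between $\lfloor\min f\rfloor$ and $\lceil\max f\rceil$, so Ishikawa's construction [3] finds it by one minimum cut. The graph has polynomial size in $n$ with probability tending to one.

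## 5 Comparisons with Other Methods

In this section, "with high probability" means with probability tending to one as $n\to\infty$. Constants may also depend on the fixed parameters of the method under discussion.

### 5.1 Convex Models

The following result includes the Laplace and Huber data terms.

**Proposition 5.1** *Let $\psi:\mathbb R\to\mathbb R$ be convex, coercive and independent of $n$. There is $c>0$ such that, with high probability, every minimizer $u$ of $\mathrm{TV}(u)+\sum_x\psi((Ku-f)(x))$ satisfies $\|u-u^\dagger\|_\infty\ge n^c$.*

*Proof* There are $c_0,h_0>0$ such that all subgradients of $\psi$ on $(-\infty,-h_0]$ are at most $-c_0$. Fix a square $Q$ with $c_0\#Q>\mathrm{TV}(\mathbf 1_Q)$, and let $D$ be the support of $K\mathbf 1_Q$. Optimality provides $\xi(x)\in\partial\psi((Ku-f)(x))$ with $-K^\top\xi\in\partial\,\mathrm{TV}(u)$. Hence
$$-\langle\xi,K\mathbf 1_Q\rangle\le\mathrm{TV}(\mathbf 1_Q).$$
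Suppose that $h\ge h_0$, that $\eta\ge2h$ on $D$, and that $\|u-u^\dagger\|_\infty\le h$. Then the left side is at least $c_0\#Q$, which is a contradiction. For $h=n^{1/(\alpha\#D)}$, the event that $\eta\ge2h$ on $D$ has probability at least $c/n$. With high probability, it occurs on one of $cn^2$ disjoint translates of $D$. $\square$

The convex denoising model of [10] also keeps a heavy tail. It minimizes $E(u)+\zeta\|u-\tilde u\|_2^2$ with $K=I$, where $\zeta>0$ is fixed and $\tilde u$ is a median filter of $f$. All subgradients of $E$ have bounded entries, so its minimizer satisfies $\|u-\tilde u\|_\infty\le C$.

For a $3\times3$ window, $\tilde u(x)-u^\dagger(x)$ is within $2L$ of the median of nine noise values. That median exceeds $h$ in absolute value with probability of order $h^{-5\alpha}$. By a union bound and independence of disjoint windows, the largest error is $n^{2/(5\alpha)+o(1)}$ with high probability. For Cauchy noise this is $n^{2/5+o(1)}$.

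### 5.2 Local Minimizers

Convergence to a stationary point is not enough for Theorem 4.1.

**Proposition 5.2** *Let $K=I$ and $\lambda>8\gamma$. Then $E$ has a local minimizer $u$ with $\|u-f\|_\infty<\gamma$. With high probability, $\|u-u^\dagger\|_\infty=n^{2/\alpha+o(1)}$.*

*Proof* Minimize $E$ over $\|u-f\|_\infty\le\gamma$. At a pixel with $|u(x)-f(x)|=\gamma$, the data term has outward slope $\lambda/(2\gamma)>4$. Since TV is $4$-Lipschitz in each pixel, moving $u(x)$ towards $f(x)$ would decrease $E$. So the minimizer is interior. Its largest error is within $\gamma$ of $\|\eta\|_\infty$, which is $n^{2/\alpha+o(1)}$ with high probability. $\square$

This is consistent with the impulses reported in [8] when ADMM is started from $f$.

### 5.3 Arbitrary Estimators

Finally, no method improves the order of the largest error in Theorem 4.1 by more than a factor $\log\log n$ uniformly over the class (A3). The proof is the standard reduction to many hypotheses [11].

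**Proposition 5.3** *Let $L>0$. There is $c>0$ with the following property for all large $n$. For every estimator $u=u(f)$, some image satisfying (A3) has*
$$\mathbb P\Big(\|u-u^\dagger\|_\infty\ge c\sqrt{\log n/\log\log n}\Big)\ge1-n^{-1/2}.$$

*Proof* Let $h=c\sqrt{\log n/\log\log n}$. Take at least $n^{3/2}$ translates $g_j$ of $(2h-L|x|_\infty/2)_+$ with disjoint supports. They satisfy (A3). Let $\mathbb P_j$ be the law of $f$ when $u^\dagger=g_j$, and let $\mathbb P_0$ be its law when $u^\dagger=0$.

Since $\|Kg_j\|_0\le Ch^2$ and $\|Kg_j\|_\infty\le2h$, assumption (A2) gives
$$d\mathbb P_j/d\mathbb P_0\le e^{Ch^2\log h}\le n$$
when $c$ is small. The events $\{\|u-g_j\|_\infty<h\}$ are disjoint, so their respective $\mathbb P_j$-probabilities sum to at most $n$. One of these probabilities is therefore at most $n^{-1/2}$. $\square$

## 6 Conclusion

Under (A1)–(A3), on a periodic grid and with fixed parameters, we have found the leading asymptotics of the error tail and of the largest error for global minimizers and quasi-minimizers of the nonconvex TV model. The constant depends only on $\lambda$, the tail index of the noise and the norm that defines TV. The largest error has order $\sqrt{\log n\log\log n}$, while fixed convex coercive data terms leave at least a power of $n$.

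The results are asymptotic, and the error terms in the proofs decay slowly, so they are not numerical predictions for 8-bit images. The comparison does not cover convex models whose parameters are retuned with $n$. It remains open whether ADMM with a suitable initialization attains the same tail.
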